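# AVERAGING SUFFICES: A SHORT PROOF THAT EVERY LINEAR PROGRAM IS CANONICALIZABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program (LP) can be reordered and rescaled without changing the underlying problem. The main theorem of Anonymous (2027) states that one representative can be selected from every rescaling orbit in a way that commutes with reordering. However, the known arguments go through either a cocycle on a quotient space or a minimization problem in logarithmic coordinates. We show that neither is needed. Fix one reference formulation of each problem, list its reorderings that are rescalings of the input, and take their entrywise geometric mean. The verification takes a few lines and cites no theorem. It covers zero coefficients, infinite bounds, and both diagonal and scalar variable rescaling. Finally, we shorten the proof of the companion theorem that rescaling-equivariant graph neural networks (GNNs) are degenerate.

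## 1 INTRODUCTION

A learned solver should respond consistently to equivalent descriptions of its input. For LPs, GNNs on the variable-constraint graph do so for reorderings (Gasse et al., 2019; Chen et al., 2023). Anonymous (2027), called the *source paper* below, handles positive rescalings by passing a canonical rescaling of the input to the GNN. Its main theorem (Theorem 5.3, proved as Theorem D.6) guarantees that a single such representative can be chosen without breaking permutation equivariance.

However, the proof has many stages. It characterizes canonicalizability through permutations that collide with rescalings, computes the rescaling stabilizer, descends to a quotient space, derives and averages a cocycle identity, and glues the resulting maps. This raises the question: *Can the representative be written down and checked directly?* We show that it can, with the following contributions:

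▷ We prove the main theorem from a single formula, Equation 3. Beyond compatibility with permutations, the proof uses only that rescalings have roots, and this hypothesis cannot be dropped.

▷ We give two supplements, on which the main proof does not depend: a variant that avoids the axiom of choice, and a short proof of the source paper's degeneracy theorem.

## 2 RELATED WORK

**Canonicalization of LPs.** The closest work is Appendix D of the source paper. We retain two of its ideas: choosing one reference instance in each class, and the classical device of averaging over a finite group. At a reference instance, we obtain the same representative. We make two changes. First, we average the LPs themselves rather than their non-unique scaling parameters, which removes the stabilizer, the quotient, and the cocycle. Second, we define the set to be averaged for all inputs at once, which removes the collision criterion and the gluing.

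**Geometric deep learning.** Orbit canonicalizations and their optimality are formalized by Ma et al. (2024), and energy-based selection is developed by Kaba et al. (2023). Theorems E.6 and E.7 of the source paper give a second proof of the main theorem by minimizing a strongly convex energy.

**Matrix scaling.** Curtis & Reid (1972) scale a matrix by minimizing the sum of squared log-magnitudes of its nonzero entries. Rothblum & Zenios (1992) establish existence and uniqueness for the associated line-product scaling, and Uhlmann (2018) notes its compatibility with permutations. Adapting this to LPs is the simplest earlier route we know: identify each orbit with an affine subspace by taking logarithms on its support, then apply the nearest-point theorem. That argument is also short, but ours needs neither step (Table 1) and applies even when no minimizer exists (Remark 4.3). Our choice-free variant adapts the averaging of spanning-tree solutions for pairwise comparison matrices, where the result equals the logarithmic least-squares solution (Lundy et al., 2017; Bozóki & Tsyganok, 2019).

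Table 1: Ingredients used by proofs of the main theorem.

| Proof | Collision criterion and cocycle | Factoring out the stabilizer | Logarithmic coordinates | Unique minimizer | Axiom of choice |
|---|---|---|---|---|---|
| Source paper, Appendix D | yes | yes | yes | no | yes |
| Source paper, Theorems E.6–E.7 | no | yes | yes | yes | no |
| Logarithmic least squares | no | no | yes | yes | no |
| Equation 3 | no | no | no | no | yes (removable) |

## 3 PRELIMINARIES

We consider LPs

$$\min_{x\in\mathbb R^n} c^\top x\quad\text{s.t.}\quad Ax\le b,\quad Cx=d,\quad l\le x\le u,$$

with $m$ inequalities, $k$ equalities, and possibly infinite bounds. The instances $X=(c,A,b,C,d,l,u)$ form the space $\mathbb P_{m,n,k}$. We regard $X$ as a list of entries $X_p$. Two groups act on it:

- A *permutation* $\pi=(P_m,P_k,P_n)\in\mathcal K:=S_m\times S_k\times S_n$ rearranges the entries:
$$\pi\cdot X=(P_nc,\ P_mAP_n^\top,\ P_mb,\ P_kCP_n^\top,\ P_kd,\ P_nl,\ P_nu).$$
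- A *rescaling* $h=(\alpha,R_\le,R_=,B)\in\mathcal N$ consists of a positive scalar and three positive diagonal matrices:
$$h\cdot X=(\alpha Bc,\ R_\le AB,\ R_\le b,\ R_=CB,\ R_=d,\ B^{-1}l,\ B^{-1}u).$$

Thus $(h\cdot X)_p=\chi_p(h)X_p$, where $\chi_p(h)>0$ is a product of scale factors or their reciprocals. With powers of $h$ taken factor by factor,

$$\chi_p(hh')=\chi_p(h)\chi_p(h'),\qquad \chi_p(h^t)=\chi_p(h)^t. \tag{1}$$

Conjugation reorders the scale factors: $\pi h\pi^{-1}=(\alpha,P_mR_\le P_m^\top,P_kR_=P_k^\top,P_nBP_n^\top)$.

Call a subgroup $H\le\mathcal N$ *admissible* if it contains $\pi h\pi^{-1}$ and $h^{1/r}$ for all $h\in H$, $\pi\in\mathcal K$, and integers $r\ge1$. Both groups in the source paper's theorem, $\mathcal N$ and its scalar subgroup $\mathcal N|_{B=\beta I}$, are admissible. Closure under conjugation gives

$$\pi\cdot(H\cdot X)=H\cdot(\pi\cdot X), \tag{2}$$

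and shows that the transformations $h\pi$ form a group. We call its orbits *classes*.

## 4 CANONICALIZATION: AVERAGING THE REORDERINGS OF A REFERENCE

We first recall the object to be constructed.

**Definition 4.1.** *A* permutation-equivariant rescaling orbit canonicalization *for $H$ assigns to each instance $X$ a nonempty set $\mathcal C(X)$ such that, for all $h\in H$ and $\pi\in\mathcal K$,*

$$\mathcal C(X)\subseteq H\cdot X,\qquad \mathcal C(h\cdot X)=\mathcal C(X),\qquad \mathcal C(\pi\cdot X)=\pi\cdot\mathcal C(X).$$

*An instance $X$ is* canonicalizable *if $|\mathcal C(X)|=1$ for some such $\mathcal C$.*

The difficulty is to obtain *one* representative. Finitely many are easy to find, and they can be merged. Let $S$ be a nonempty finite subset of a rescaling orbit. At each position, the members of $S$ have a common sign, and any zero or infinite value is shared by all of them. Define the *geometric mean* $\operatorname{gm}S$ by keeping the zero and infinite entries and setting, elsewhere,

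$$(\operatorname{gm}S)_p:=\pm\Big(\prod_{Y\in S}|Y_p|\Big)^{1/|S|},$$

with the common sign. Now fix one reference instance in each class. For $X$ with reference $Z$, put

$$\boxed{\,S(X):=(\mathcal K\cdot Z)\cap(H\cdot X),\qquad \mathcal C(X):=\{\operatorname{gm}S(X)\}.\,} \tag{3}$$

**Theorem 4.2 (Main theorem).** *For every admissible $H$, Equation 3 defines a permutation-equivariant rescaling orbit canonicalization with $|\mathcal C(X)|=1$ for all $X\in\mathbb P_{m,n,k}$. Hence every LP is canonicalizable, and $\mathcal C$ is optimal: it uses the least possible number of backbone evaluations.*

The proof is in Appendix A. From now on, we identify $\mathcal C(X)$ with its single element.

For example, take $m=n=2$, $k=0$, $c=b=0$, bounds $x\ge0$, and $A=\left(\begin{smallmatrix}1&2\\1&1\end{smallmatrix}\right)$. Let this instance be its own reference, with $H=\mathcal N$. Rescaling preserves the ratio $A_{12}A_{21}/(A_{11}A_{22})=2$. The only other reordering with this ratio swaps both the rows and the columns, and it equals $\operatorname{Diag}(1,2)\,A\operatorname{Diag}(1,\tfrac12)$. The canonical matrix is therefore

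$$\operatorname{gm}\left\{\begin{pmatrix}1&2\\1&1\end{pmatrix},\begin{pmatrix}1&1\\2&1\end{pmatrix}\right\}=\begin{pmatrix}1&\sqrt2\\\sqrt2&1\end{pmatrix}.$$

**Remark 4.3 (Roots are needed, minimizers are not).** In this example the double swap acts as a rescaling, so it must fix any single representative. The representative's matrix $A'$ then satisfies $(A'_{12}/A'_{11})^2=2$. Hence the theorem fails for the group of rescalings by integer powers of $2$. Rescalings by *rational* powers of $2$ form an admissible group, so Theorem 4.2 applies to them. Logarithmic least squares does not: if the only finite nonzero entry is $3$, the energy $\log^2(3\cdot2^q)$ has no minimum over $q\in\mathbb Q$.

One evaluation also yields an exactly equivariant predictor. Write $\rho(h):=B^{-1}$ for the action on solutions, and let $T(X):=\{g\in H:g\cdot\mathcal C(X)=X\}$, a nonempty set. Define the diagonal matrix $D(X)$ by setting $D(X)_{jj}=\rho(g)_{jj}$ if this value is the same for all $g\in T(X)$, and $D(X)_{jj}=0$ otherwise. This is a direct description of the source paper's masked restoration map.

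**Corollary 4.4.** *Suppose the backbone $f:\mathbb P_{m,n,k}\to\mathbb R^n$ satisfies $f(\pi\cdot X)=P_nf(X)$. Then $F(X):=D(X)f(\mathcal C(X))$ satisfies*

$$F(h\cdot X)=\rho(h)F(X),\qquad F(\pi\cdot X)=P_nF(X).$$

*If $f$ is also $H$-equivariant, then $F=f$, so every equivariant predictor has this form.*

Like Theorem D.6 of the source paper, Equation 3 uses the axiom of choice to pick the references. For the two groups treated there, another finite set avoids this.

**Proposition 4.5.** *Suppose the admissible group $H$ is closed under real powers, as $\mathcal N$ and $\mathcal N|_{B=\beta I}$ are. Then Theorem 4.2 also holds with $S(X)$ replaced by the set of members of $H\cdot X$ having the most entries equal to $\pm1$.*

Both statements are proved in Appendix B.

## 5 WHY CAN GNNS NOT ENFORCE THE SYMMETRY THEMSELVES?

The source paper motivates canonicalization by a degeneracy result, its Theorem 4.1. An LP-GNN has node features $s_v$, equal to $(c_j,l_j,u_j)$ for variables and to $(1,0,b_i)$ or $(0,1,d_i)$ for constraints. Infinite bounds are encoded by fixed placeholders that rescaling leaves unchanged. The edge weights $E_{vw}$ are the entries of $A$ and $C$, with weight zero for non-adjacent nodes. The network computes

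$$z_v^0=\mathrm{enc}(s_v),\qquad z_v^{\ell}=\mathrm{upd}_\ell\Big(z_v^{\ell-1},\ \sum_wE_{vw}\,\mathrm{msg}_\ell(z_w^{\ell-1})\Big),\qquad \ell=1,\dots,L,$$

where the maps may depend on the node type. Output $j$ is a readout of the final state of variable $j$ and the sums of the final states of each node type. In a ReLU-based LP-GNN, all these maps are multilayer perceptrons and hence globally Lipschitz.

**Theorem 5.1.** *Let $f$ be an LP-GNN whose encoding, message, update, and readout maps are globally Lipschitz.*

1. *If $f$ is invariant under objective rescaling, it does not depend on $c$.*
2. *If $f$ is invariant under row rescaling, it does not depend on $(A,b,C,d)$.*
3. *If $f$ is equivariant under variable rescaling, even just for $B=\beta I$, it depends only on $(l,u)$.*

The argument for the first two parts, and the idea of letting $\beta\downarrow0$ in the third, come from Theorems C.1 and C.12 of the source paper. For the third part, we compare two inputs directly, so no piecewise-polynomial expansion or limiting network is needed. The proof is in Appendix C.

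## 6 CONCLUSION

Every LP is canonicalizable because an LP has finitely many reorderings and rescaling orbits are closed under geometric means. This simplifies the existence theorem only. Our averages may have very many terms, and the source paper's results on efficient computation, measurability, and approximation are separate statements that we do not address.

## REFERENCES

Anonymous. Rescaling matters: Beyond permutation equivariance in graph neural networks for linear programs. Under review at ICLR, 2027.

Sándor Bozóki and Vitaliy Tsyganok. The (logarithmic) least squares optimality of the arithmetic (geometric) mean of weight vectors calculated from all spanning trees for incomplete additive (multiplicative) pairwise comparison matrices. *International Journal of General Systems*, 48, 2019. arXiv:1701.04265.

Ziang Chen, Jialin Liu, Xinshang Wang, Jianfeng Lu, and Wotao Yin. On representing linear programs by graph neural networks. In *ICLR*, 2023. arXiv:2209.12288.

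A. R. Curtis and J. K. Reid. On the automatic scaling of matrices for Gaussian elimination. *Journal of the Institute of Mathematics and Its Applications*, 10:118–124, 1972.

Maxime Gasse, Didier Chételat, Nicola Ferroni, Laurent Charlin, and Andrea Lodi. Exact combinatorial optimization with graph convolutional neural networks. In *NeurIPS*, 2019.

Sékou-Oumar Kaba, Arnab Kumar Mondal, Yan Zhang, Yoshua Bengio, and Siamak Ravanbakhsh. Equivariance with learned canonicalization functions. In *ICML*, 2023. arXiv:2211.06489.

M. Lundy, S. Siraj, and S. Greco. The mathematical equivalence of the "spanning tree" and row geometric mean preference vectors and its implications for preference analysis. *European Journal of Operational Research*, 257(1):197–208, 2017.

George Ma, Yifei Wang, Derek Lim, Stefanie Jegelka, and Yisen Wang. A canonicalization perspective on invariant and equivariant learning. In *NeurIPS*, 2024. arXiv:2405.18378.

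Uriel G. Rothblum and Stavros A. Zenios. Scalings of matrices satisfying line-product constraints and generalizations. *Linear Algebra and Its Applications*, 175:159–175, 1992.

Jeffrey Uhlmann. A generalized matrix inverse that is consistent with respect to diagonal transformations. *SIAM Journal on Matrix Analysis and Applications*, 39, 2018. arXiv:2604.00049.

## A THE PROOF OF THE MAIN THEOREM

*Proof of Theorem 4.2.* The set $S(X)$ is finite because $\mathcal K$ is. It is nonempty because $X=h\pi\cdot Z$ for some $h,\pi$, and then $\pi\cdot Z\in S(X)$. List its members as $h_1\cdot X,\dots,h_r\cdot X$ with $h_i\in H$. By Equation 1,

$$\operatorname{gm}S(X)=(h_1\cdots h_r)^{1/r}\cdot X\in H\cdot X.$$

For any $h\in H$ and $\pi\in\mathcal K$, the instances $X$, $h\cdot X$, and $\pi\cdot X$ share the reference $Z$. Hence $S(h\cdot X)=S(X)$, and by Equation 2,

$$S(\pi\cdot X)=(\pi\mathcal K\cdot Z)\cap(\pi H\cdot X)=\pi\cdot S(X).$$

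The geometric mean applies the same rule at every position, so it commutes with $\pi$. Thus $\mathcal C(h\cdot X)=\mathcal C(X)$ and $\mathcal C(\pi\cdot X)=\pi\cdot\mathcal C(X)$. Finally, every canonicalization has nonempty values, so one representative, and hence one evaluation, is the minimum. □

## B EXACT EQUIVARIANCE AND THE CHOICE-FREE VARIANT

*Proof of Corollary 4.4.* Theorem 4.2 gives $T(h\cdot X)=hT(X)$ and $T(\pi\cdot X)=\pi T(X)\pi^{-1}$. Since $\rho(hg)=\rho(h)\rho(g)$ and $\rho(\pi g\pi^{-1})=P_n\rho(g)P_n^\top$, we obtain

$$D(h\cdot X)=\rho(h)D(X),\qquad D(\pi\cdot X)=P_nD(X)P_n^\top.$$

Substituting into the definition of $F$ proves both identities.

If $f$ is $H$-equivariant, then $f_j(X)=\rho(g)_{jj}f_j(\mathcal C(X))$ for all $g\in T(X)$. When the values $\rho(g)_{jj}$ agree, this says $f_j(X)=F_j(X)$. When they disagree, it forces $f_j(X)=0=F_j(X)$. □

*Proof of Proposition 4.5.* Let $U(Y):=\{p:|Y_p|=1\}$, so that $S(X)$ now consists of the maximizers of $|U(Y)|$ on $H\cdot X$. This set is nonempty and depends only on $H\cdot X$. Permutations preserve $|U(Y)|$, so Equation 2 gives $S(\pi\cdot X)=\pi\cdot S(X)$. The averaging in Appendix A therefore applies once $S(X)$ is known to be finite.

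We show that $U$ is injective on $S(X)$, by the usual argument for basic solutions. Suppose that $Y$ and $h\cdot Y$ are distinct members with the same set $U$. Then $\chi_q(h)=1$ for all $q\in U$. At a position $p$ where they differ, $Y_p$ is finite and nonzero and $\chi_p(h)\ne1$, so $p\notin U$. Choose $t\in\mathbb R$ with $\chi_p(h)^t|Y_p|=1$. Then $U(h^t\cdot Y)\supseteq U\cup\{p\}$, contradicting maximality. □

## C THE DEGENERACY OF RESCALING-EQUIVARIANT GNNS

*Proof of Theorem 5.1.* The network is continuous in $(c,A,b,C,d)$. For parts 1 and 2, multiply the relevant coefficients by $t$ and let $t\downarrow0$. The output is unchanged, so it equals its value when those coefficients are zero.

For part 3, fix instances $X,X'$ with the same bounds. Let $X_\beta,X'_\beta$ be their rescalings by $B=\beta I$, with $0<\beta\le1$. Call a pair of $\beta$-dependent vectors $(z,z')$ *close* if, as $\beta\downarrow0$,

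$$z,z'=O(1/\beta)\qquad\text{and}\qquad z-z'=O(1).$$

Globally Lipschitz maps, finite sums, and concatenation preserve closeness.

Run the network on $X_\beta$ and $X'_\beta$. Corresponding node features are close, since only the bounds can grow and these are shared. Suppose corresponding states are close at some layer. Every edge weight is $O(\beta)$ and every message is $O(1/\beta)$. The aggregated messages are therefore $O(1)$ in both runs, hence close, and so are the next states. By induction, the final states are close, and so are the outputs. Equivariance now gives

$$f(X)-f(X')=\beta\big(f(X_\beta)-f(X'_\beta)\big)=O(\beta).$$

The left side does not depend on $\beta$, so $f(X)=f(X')$. □
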